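# A Short Proof of the Face-Lattice Dichotomy for Fixed-Support Sinkhorn Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a support and positive marginals that admit a transport plan positive on every active edge. The face-lattice dichotomy states that the Dobrushin coefficient of the balanced Sinkhorn derivative stays bounded away from one over all finite scores exactly when every nonempty face of the transportation polytope has pairwise two-hop column overlap. The existing proof reaches a bad face through a zero-temperature limit of entropy-regularized linear programs. We replace that analysis with a formula: take any plan on the bad face, mix in a little of a positive plan, and use the logarithm of the mixture as the score. These scores are already balanced, so there is no optimization problem to study. The complete proof takes two short paragraphs, and the same argument proves the windowed dichotomy. Under the same hypotheses, we also show that the vertices determine the optimal one-step mixing gap up to a factor of one plus the dimension of the polytope.

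## 1 Introduction

A Sinkhorn layer turns scores on a fixed set of edges into a transport plan. At the balanced plan, the derivative of a row-column cycle is a Markov kernel on the columns, and its Dobrushin coefficient measures how strongly it contracts zero-mass cotangents. Because scores are learned, one would like to know when the support and marginals alone keep this coefficient away from one. For positive, strictly feasible marginals, Anonymous (2026, Theorem 1) answers this question with a condition on the faces of the transportation polytope.

The apparent difficulty is that the plan depends implicitly on the scores. However, the theorem quantifies over all finite scores, so only the set of resulting plans matters. That set is easy to describe, because a positive feasible plan is its own Sinkhorn scaling. We can therefore choose the plan first and read off the scores afterwards.

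**Contribution and scope.** Section 3 proves the dichotomy with its original hypotheses and conclusions. Beyond the definitions, the proof uses only convexity of the polytope, continuity of the coefficient, and the extreme value theorem. The simplification lies in the obstruction direction, which accounts for most of the original proof. The other direction is the original compactness argument, with its appeal to minimal faces and relative interiors removed. Section 4 treats windows of layers, and Section 5 adds explicit constants. The main proof depends on neither.

**Positioning.** The one-step and windowed dichotomies are Theorems 1 and 3 of Anonymous (2026). They also appear as Theorems 2 and 3 of Forde (2026). Both texts obtain the obstruction from the entropic penalty path, studied by Cominetti & San Martín (1994) and Weed (2018). We know of no other earlier proof. Recovering scores from the logarithm of a plan is standard in inverse optimal transport, where Chiu et al. (2022, Proposition 3.3) describe all costs that produce a given positive coupling. Our contribution is to use this observation in place of the zero-temperature analysis. The coefficient goes back to Dobrushin (1956), and stochastic matrices with pairwise overlapping rows are the scrambling matrices of Hajnal (1958).

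## 2 Fixed-Support Plans and the Quotient Kernel

Fix $\Omega\subseteq[m]\times[n]$ and marginals $a\in\mathbb R^m_{>0}$, $b\in\mathbb R^n_{>0}$. A *plan* is a point of the compact convex polytope

$$\mathcal P=\Pi(a,b;\Omega)=\{P\ge 0:\ P\mathbf 1=a,\ P^\top\mathbf 1=b,\ \operatorname{supp}P\subseteq\Omega\}.$$

We call $\mathcal P$ *strictly feasible* if it contains a plan $P^\circ$ with $\operatorname{supp}P^\circ=\Omega$. Under this hypothesis, the *Sinkhorn plan* $P[S]$ of a finite score matrix $S\in\mathbb R^\Omega$ is the element of $\mathcal P$ that has the form

$$P[S]_{ij}=\exp(S_{ij}+u_i+v_j),\qquad (i,j)\in\Omega, \tag{1}$$

for some $u\in\mathbb R^m$ and $v\in\mathbb R^n$.

**The plan is well defined.** The statement of the dichotomy presupposes this classical fact, which we recall for completeness. Existence is the matrix scaling theorem: a nonnegative matrix can be scaled by positive diagonal matrices to positive marginals $(a,b)$ whenever some nonnegative matrix with the same zero pattern has those marginals (see Sinkhorn, 1974). For uniqueness, let $P,P'\in\mathcal P$ both have the form (1). Their marginals agree, so

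$$\sum_{\Omega}(P_{ij}-P'_{ij})(\log P_{ij}-\log P'_{ij})=\sum_{\Omega}(P_{ij}-P'_{ij})(u_i-u_i'+v_j-v_j')=0.$$

Each term on the left is positive unless $P_{ij}=P'_{ij}$, and hence $P=P'$.

**Kernel and coefficient.** Every plan $P$ defines a row-stochastic matrix on the columns,

$$M(P)_{\alpha\gamma}=\sum_i\frac{P_{i\alpha}P_{i\gamma}}{b_\alpha a_i}. \tag{2}$$

For $P=P[S]$ this is the derivative kernel mentioned above, although our proofs use only the formula. The Dobrushin coefficient of a row-stochastic matrix $A$ is

$$\tau(A)=1-\Gamma(A),\qquad \Gamma(A)=\min_{\alpha,\beta}\sum_\gamma\min\{A_{\alpha\gamma},A_{\beta\gamma}\}. \tag{3}$$

The minimum runs over all pairs of columns, even when $\Omega$ is disconnected. Thus $\tau$ is the coefficient on the global column quotient, as in the original theorem.

## 3 The Dichotomy from Balanced Scores

Call an edge set $E\subseteq\Omega$ *overlapping* if it has pairwise two-hop column overlap: for all columns $\alpha,\beta$, there are a column $\gamma$ and rows $i,k$ such that

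$$(i,\alpha),\ (i,\gamma),\ (k,\beta),\ (k,\gamma)\in E. \tag{4}$$

Any superset of an overlapping set is overlapping. For $E=\operatorname{supp}P$, formula (2) shows that such rows $i,k$ exist exactly when $M(P)_{\alpha\gamma}$ and $M(P)_{\beta\gamma}$ are both positive. By (3), therefore,

$$\tau(M(P))<1\quad\Longleftrightarrow\quad \operatorname{supp}P\text{ is overlapping}. \tag{5}$$

The support of a face $F$ of $\mathcal P$ is $\Omega_F=\bigcup_{P\in F}\operatorname{supp}P$. As usual, $\mathcal P$ counts as one of its own faces.

**Theorem 1** (Face-lattice dichotomy; Anonymous, 2026; Forde, 2026)**.** *Let $\mathcal P=\Pi(a,b;\Omega)$ have positive marginals and be strictly feasible.*

1. *If $\Omega_F$ is overlapping for every nonempty face $F$, then there is $\rho<1$ with $\tau(M(P[S]))\le\rho$ for all $S\in\mathbb R^\Omega$.*
2. *Otherwise, for every $\epsilon>0$ there is $S\in\mathbb R^\Omega$ with $\tau(M(P[S]))>1-\epsilon$.*

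*In particular, a score-uniform bound $\rho<1$ exists if and only if every nonempty face has overlapping support.*

*Proof.* By (2) and (3), the function $f(P)=\tau(M(P))$ is continuous on $\mathcal P$.

*Part 1.* Let $P\in\mathcal P$. The plans that vanish wherever $P$ vanishes form a face, since they minimize the linear functional $X\mapsto\sum_{e\notin\operatorname{supp}P}X_e$. This face contains $P$, so its support is exactly $\operatorname{supp}P$. The hypothesis and (5) give $f(P)<1$. Since $\mathcal P$ is compact, $\rho=\max_{\mathcal P}f$ is less than one, and this bound applies to every $P[S]$.

*Part 2.* Let $F$ be a nonempty face whose support is not overlapping, and take any $P\in F$. Then $\operatorname{supp}P\subseteq\Omega_F$ is not overlapping either, so $f(P)=1$ by (5). For $0<\lambda<1$, put

$$P^\lambda=(1-\lambda)P+\lambda P^\circ,\qquad S^\lambda_{ij}=\log P^\lambda_{ij}\quad\text{for }(i,j)\in\Omega. \tag{6}$$

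The matrix $P^\lambda$ lies in $\mathcal P$ and is positive on $\Omega$, so $S^\lambda$ is finite. Taking $u=0$ and $v=0$ in (1) shows that $P[S^\lambda]=P^\lambda$. Hence $\tau(M(P[S^\lambda]))=f(P^\lambda)\to f(P)=1$ as $\lambda\downarrow0$. □

**What the formula replaces.** The earlier proof of Part 2 has five steps (Anonymous, 2026, Theorems A.4 and A.5):

1. Choose a score direction $B$ that exposes $F$.
2. Identify $P[LB]$ with the maximizer of an entropy-regularized linear program.
3. Bound its optimality gap by $O(1/L)$, so that all accumulation points as $L\to\infty$ lie in $F$.
4. Use strict concavity to identify the limit as the entropy maximizer on $F$.
5. Use the infinite slope of entropy at zero to place that limit in the relative interior of $F$.

Steps 4 and 5 become unnecessary once one notes that every plan on a bad face has coefficient one. Formula (6) then removes Steps 1–3, and with them all use of entropy and optimization.

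**The optimal constant.** The construction (6) applies to every $P\in\mathcal P$. The proof therefore also identifies the best score-uniform bound:

$$\sup_{S\in\mathbb R^\Omega}\tau(M(P[S]))=\max_{P\in\mathcal P}\tau(M(P)). \tag{7}$$

**A two-column example.** Take the full $2\times2$ support with $a=b=(1,1)$. The vertex $P=I$ is a bad face. With $P^\circ=\frac12\mathbf 1\mathbf 1^\top$, the scores (6) are $\log(1-\lambda/2)$ on the diagonal and $\log(\lambda/2)$ off it. The resulting kernel is $(P^\lambda)^2$, whose coefficient is $(1-\lambda)^2$.

## 4 Windowed Products

Let $\mathcal P_t=\Pi(a_t,b_t;\Omega_t)$, for $t=1,\dots,K$, share the column set $[n]$, and let $M_t$ be the map (2) for layer $t$. For a tuple of plans $\mathbf P=(P_1,\dots,P_K)$, write

$$W(\mathbf P)=M_K(P_K)\cdots M_1(P_1).$$

Let $\mathbf P[\mathbf S]$ denote the tuple of Sinkhorn plans of a finite score sequence $\mathbf S=(S_1,\dots,S_K)$.

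Given edge sets $E_t\subseteq\Omega_t$, say that $\alpha$ *reaches* $\gamma$ if there are columns $\alpha=\alpha_K,\alpha_{K-1},\dots,\alpha_0=\gamma$ such that $\alpha_t$ and $\alpha_{t-1}$ have a common row in $E_t$ for each $t$. Call $(E_1,\dots,E_K)$ *overlapping* if any two columns reach a common column. Enlarging the sets preserves this property. Expanding the matrix product shows that $W(\mathbf P)_{\alpha\gamma}>0$ exactly when $\alpha$ reaches $\gamma$ through the supports of the plans. Thus

$$\tau(W(\mathbf P))<1\quad\Longleftrightarrow\quad(\operatorname{supp}P_1,\dots,\operatorname{supp}P_K)\text{ is overlapping}. \tag{8}$$

**Theorem 2** (Windowed dichotomy; Anonymous, 2026; Forde, 2026)**.** *Let each $\mathcal P_t$ have positive marginals and be strictly feasible. If $(\Omega_{F_1},\dots,\Omega_{F_K})$ is overlapping for every tuple of nonempty faces $F_t$ of $\mathcal P_t$, then there is $\delta>0$ with $\tau(W(\mathbf P[\mathbf S]))\le1-\delta$ for all finite $\mathbf S$. Otherwise, finite score sequences bring this coefficient arbitrarily close to one.*

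*Proof.* The function $\tau\circ W$ is continuous on the compact set $\mathcal P_1\times\cdots\times\mathcal P_K$. We saw in Section 3 that the support of a plan is the support of a face. If all face tuples are overlapping, (8) shows that $\tau\circ W<1$ everywhere, so its maximum is less than one.

If a face tuple is not overlapping, choose any $P_t\in F_t$ for each $t$. Then $\tau(W(\mathbf P))=1$ by (8). Applying (6) in each layer gives finite scores $\mathbf S^\lambda$ with $\mathbf P[\mathbf S^\lambda]=\mathbf P^\lambda\to\mathbf P$. By continuity, the coefficients tend to one. □

## 5 Explicit Constants

Both directions can be made quantitative because (2) is a quadratic expression with nonnegative coefficients. Entrywise comparison of kernels is also the idea behind the plan-distortion bound of Anonymous (2026, Theorem A.3). There the reference is the equal-score plan, whereas here we compare with vertices and with plans on bad faces.

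**Proposition 1** (Vertex bound and obstruction rate)**.** *Let $\mathcal P_1,\dots,\mathcal P_K$ have a common column set and positive marginals, and let each be strictly feasible. Put $d_t=\dim\mathcal P_t$.*

1. *Let $\delta_{\mathrm v}$ be the minimum of $1-\tau(W(\mathbf V))$ over all tuples $\mathbf V$ of vertices. Then*

$$\frac{\delta_{\mathrm v}}{\prod_t(d_t+1)}\ \le\ 1-\sup_{\mathbf S}\tau(W(\mathbf P[\mathbf S]))\ \le\ \delta_{\mathrm v}. \tag{9}$$

2. *If $\tau(W(\mathbf P))=1$ and $0<\lambda<1$, then the scores (6) satisfy $\tau(W(\mathbf P[\mathbf S^\lambda]))\ge1-4K\lambda$.*

*Proof. Part 1.* For the upper bound, apply (6) to a minimizing vertex tuple and let $\lambda\downarrow0$.

For the lower bound, fix any tuple $\mathbf P$. By Carathéodory's theorem, a point of a $d$-dimensional polytope is a convex combination of $d+1$ vertices. Write $P_t=\sum_{k=0}^{d_t}w_{tk}V_{tk}$ in this way. Discarding the nonnegative cross terms in (2) gives $M_t(P_t)\ge\sum_kw_{tk}^2M_t(V_{tk})$ entrywise. Multiplying over the layers yields

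$$W(\mathbf P)\ge\sum_{k_1,\dots,k_K}\Big(\prod_tw_{tk_t}^2\Big)\,W(V_{1k_1},\dots,V_{Kk_K}).$$

On nonnegative matrices, the function $\Gamma$ in (3) is monotone, positively homogeneous, and superadditive, because it is built from entries by taking sums and minima. Therefore

$$\Gamma(W(\mathbf P))\ge\delta_{\mathrm v}\prod_t\sum_{k=0}^{d_t}w_{tk}^2\ge\frac{\delta_{\mathrm v}}{\prod_t(d_t+1)},$$

where the last step is the Cauchy–Schwarz inequality.

*Part 2.* Put $c=(1-\lambda)^{2K}$. Since $P_t^\lambda\ge(1-\lambda)P_t$, we can write $W(\mathbf P^\lambda)=cW(\mathbf P)+N$, where $N\ge0$ has row sums $1-c$. Choose rows $\alpha,\beta$ of $W(\mathbf P)$ with disjoint supports. For every $\gamma$, at least one of these rows vanishes at $\gamma$, so

$$\min\{W(\mathbf P^\lambda)_{\alpha\gamma},W(\mathbf P^\lambda)_{\beta\gamma}\}\le N_{\alpha\gamma}+N_{\beta\gamma}.$$

Summing over $\gamma$ gives $\Gamma(W(\mathbf P^\lambda))\le2(1-c)\le4K\lambda$. □

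In particular, any $0<\lambda<\min\{1,\epsilon/4\}$ works in Part 2 of Theorem 1, whatever the size of the support.

## 6 Computational Scope, Limitations, and Conclusion

**Certificate cost.** Given a plan on a bad face and a plan positive on $\Omega$, the scores (6) take $O(|\Omega|)$ arithmetic operations and logarithms to write down. No scaling iterations are needed to find their Sinkhorn plan. By (8) and (9), the overlap condition only has to be checked on vertices, or on vertex tuples for a window. There can be exponentially many of these, so this is not an efficient general test.

**Limitations.** As in the original theorems, the results concern balanced plans, strictly feasible polytopes, and the global coefficient. The zero-temperature argument also identifies the limit of $P[LB]$ along each fixed score direction $B$. The dichotomy does not assert or need that fact, and we do not reprove it. We do not claim that the dimension factor in (9) is sharp.

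**Conclusion.** Under strict feasibility, the finite-score Sinkhorn plans are exactly the plans positive on the support, and these are dense in the transportation polytope. Score-uniform mixing is therefore a question about the maximum of one continuous function on that polytope. The face condition says precisely that this function never equals one.

## AI Use Statement

This note, including its proofs, was written by an AI model. The proofs have not been formally verified.

## Reproducibility Statement

All arguments are given in Sections 2–5, and none relies on computation or on a lemma from the papers whose theorems are reproved. The matrix scaling theorem is used only to define $P[S]$. Carathéodory's theorem is used only in Section 5.

## References

Anonymous. Transport topology for fixed-support Sinkhorn layers. Manuscript under double-blind review for ICLR 2027, 2026.

Wei-Ting Chiu, Pei Wang, and Patrick Shafto. Discrete probabilistic inverse optimal transport. In *International Conference on Machine Learning*, 2022. arXiv:2112.09754.

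Roberto Cominetti and Jaime San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Mathematical Programming*, 67:169–187, 1994.

Roland L. Dobrushin. Central limit theorem for nonstationary Markov chains. I. *Theory of Probability and Its Applications*, 1(1):65–80, 1956.

Dylan B. Forde. Support topology and gradient mixing in Sinkhorn layers. *arXiv preprint arXiv:2609.07954*, 2026.

John Hajnal. Weak ergodicity in non-homogeneous Markov chains. *Proceedings of the Cambridge Philosophical Society*, 54(2):233–246, 1958.

Richard Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. II. *Proceedings of the American Mathematical Society*, 45:195–198, 1974.

Jonathan Weed. An explicit analysis of the entropic penalty in linear programming. In *Proceedings of the 31st Conference on Learning Theory*, PMLR 75, pp. 1841–1855, 2018.
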